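# PRODUCTS OF CONTINUOUS PSEUDOCONTRACTIVE MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which mappings are finite products of continuous pseudocontractive self-mappings. On the closed unit ball of an infinite-dimensional real Hilbert space, every continuous self-mapping is a product of three, and if the space is separable, two are not enough. Four factors suffice on the whole of such a space, on its bounded closed convex subsets with interior points, and on its infinite-dimensional compact convex subsets. On a closed convex set of finite positive dimension, a generic continuous self-mapping is not a product of any number of such factors, even locally.

## 1. Introduction and preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T:C\to H$ is *pseudocontractive* if

$$\langle Tx-Ty,x-y\rangle\le\|x-y\|^2,\qquad x,y\in C. \tag{1.1}$$

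Nonexpansive mappings and negatives of monotone mappings satisfy (1.1). We write $F(T)$ for the fixed point set of $T$, $P_C$ for the metric projection onto $C$, $\mathbb B$ for the closed unit ball and $B(x,r)$ for an open ball. The set of continuous self-mappings of $C$ is denoted by $\mathcal C(C)$, and we put

$$\mathcal P_N(C)=\{T_N\cdots T_1:\ T_i\in\mathcal C(C)\text{ pseudocontractive}\},\qquad \mathcal P(C)=\bigcup_{N\ge1}\mathcal P_N(C).$$

Bauschke [5] studied a cyclic iteration for nonexpansive mappings under a condition which, as Suzuki [15] showed, amounts to

$$\bigcap_{i=1}^N F(T_i)=F(T_N\cdots T_1)\ne\emptyset. \tag{1.2}$$

Ugwunnadi and Ali [16, Theorem 2.2], in their work on systems of split equilibrium problems, imposed (1.2) on continuous pseudocontractive mappings. Their algorithm uses resolvents, but their hypothesis concerns the product of the mappings themselves. In Bauschke's setting this product is again nonexpansive, whereas a product of pseudocontractions need not be pseudocontractive. This raises the following question.

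**Question.** Which continuous mappings belong to $\mathcal P(C)$, and how many factors do they need?

Giselsson and Moursi [12] and Cegielski [9] gave conditions on the parameters under which a product of strict pseudocontractions is again one. All such products are Lipschitz. In the converse direction, Ballantine [3] factored matrices of positive determinant into positive definite matrices, and Abdelgalil and Georgiou [1] obtained an analogue for diffeomorphisms.

On a compact interval, a pseudocontraction has bounded variation. Hence the existence of mappings outside $\mathcal P([0,1])$ goes back to Bary's work on superpositions [4]. In several variables, Kolmogorov's theorem [13] shows that superpositions of very special continuous functions may represent all continuous functions. We know of no earlier treatment of the Question for merely continuous mappings in dimension greater than one.

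Motivated by these results, we prove the following.

1. If $\dim H=\infty$, then $\mathcal P_3(\mathbb B)=\mathcal C(\mathbb B)$. If $H$ is also separable, then $\mathcal P_2(\mathbb B)\ne\mathcal C(\mathbb B)$ (Theorem 2.2).
2. If $C$ is infinite-dimensional and is the whole space, or bounded with nonempty interior, or compact, then $\mathcal P_4(C)=\mathcal C(C)$ (Theorem 2.4).
3. If $1\le\dim C<\infty$, then $\mathcal P(C)$ is meagre in $\mathcal C(C)$ (Theorem 2.8).

The positive results rest on an extension lemma, Lemma 2.1. Its closest predecessor is the convex extension theorem of Azagra and Mudarra [2], which gives a similar conclusion for uniformly continuous data on bounded sets. We need arbitrary continuous data, and the extension must take its values in a prescribed convex set.

The negative result rests on Theorem 2.7: in any local factorization of a generic mapping through $\mathbb R^d$, where $d=\dim C$, one of the two factors is injective on some open set. The generic properties used there are analogues of the level set properties found by Bruckner and Garg [8] for $d=1$. For the related problem of iterative square roots, see [7].

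We shall need the following known results.

**Lemma 1.1** (see [6]). *Let $E\subset H$ be nonempty, closed and convex. Then $P_E$ and $I-P_E$ are firmly nonexpansive, and $I-P_E$ is the gradient of $\frac12\operatorname{dist}(\cdot,E)^2$.*

**Lemma 1.2** ([17]; see [16, Lemma 1.7]). *If $T\in\mathcal C(C)$ is pseudocontractive, there is a nonexpansive mapping $J:C\to C$ such that $2Ju=u+TJu$ for all $u\in C$.*

Here $J$ is the resolvent with parameter $1$. The equation follows by testing its defining inequality at $(u+TJu)/2$, and it shows that $J$ is injective.

We use the standard properties of the Brouwer degree, including Leray's product formula.

**Lemma 1.3** (see [10, Theorem 5.1]). *Let $a,b:\mathbb R^d\to\mathbb R^d$ be continuous, let $U$ be bounded and open, and let $y\notin ab(\partial U)$. Then*

$$\deg(ab,U,y)=\sum_K\deg(b,U,K)\deg(a,K,y),$$

*where $K$ runs over the bounded components of $\mathbb R^d\setminus b(\partial U)$. Only finitely many terms are nonzero.*

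**Lemma 1.4** (Kirszbraun's theorem and the area formula; see [11]). *If $\Delta\subset\mathbb R^d$ is compact and $L:\Delta\to\mathbb R^d$ is Lipschitz, then $L^{-1}(w)$ is finite for almost every $w\in\mathbb R^d$.*

## 2. Main results

Condition (1.1) is preserved when $T$ is conjugated by a translation or a dilation. We use this freely.

**Lemma 2.1.** *Let $H=X\oplus Y$ be an orthogonal decomposition, and let $K\subset Y$ be nonempty, bounded, closed and convex. Every continuous mapping $g:X\to K$ extends to a continuous pseudocontractive mapping $T:H\to K$.*

*Proof.* We may assume that $K\subset\mathbb B$. Put

$$\theta x=\frac{(x,1)}{\sqrt{1+\|x\|^2}}\in X\oplus\mathbb R,\qquad E=\overline{\operatorname{conv}}\{(\theta x,gx):x\in X\}.$$

The mapping $\theta$ is a homeomorphism onto a subset of the unit sphere. It is nonexpansive, since $\theta x$ is the projection of $(x,1)$ onto the unit ball. We first show that

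$$x_n\to x,\quad \operatorname{dist}((\theta x_n,z_n),E)\to0\quad\Longrightarrow\quad z_n\to gx. \tag{2.1}$$

Given $\varepsilon>0$, choose $\delta>0$ such that $\|gx'-gx\|\le\varepsilon$ whenever $1-\langle\theta x',\theta x\rangle<\delta$. Since $\operatorname{diam}K\le2$, the inequality

$$\|z-gx\|\le\varepsilon+\frac2\delta\bigl(1-\langle p,\theta x\rangle\bigr)$$

holds for all $(p,z)=(\theta x',gx')$. It defines a closed convex set, so it holds on $E$. Applying it to $P_E(\theta x_n,z_n)$ gives $\limsup_n\|z_n-gx\|\le\varepsilon$. This proves (2.1).

For $x\in X$ and $y\in Y$, let $T(x+y)$ be the minimizer over $z\in K$ of

$$\Phi_{x,y}(z)=\tfrac12\operatorname{dist}((\theta x,z),E)^2+\tfrac12\|y\|^2\|z\|^2+\langle y,z\rangle .$$

If $y\ne0$, the minimizer exists and is unique by strong convexity. If $y=0$, the only minimizer is $gx$, by (2.1). Thus $T$ is well defined and extends $g$.

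Let $z=T(x+y)$, $\rho=\|y\|$ and $(q_1,q_2)=(I-P_E)(\theta x,z)$, and use primes for a second point $x'+y'$. Adding the two optimality conditions gives

$$\langle q_2-q_2',z-z'\rangle+\langle\rho^2z-\rho'^2z',z-z'\rangle+\langle y-y',z-z'\rangle\le0. \tag{2.2}$$

By Lemma 1.1,

$$\langle q_2-q_2',z-z'\rangle\ge\|q_1-q_1'\|^2-\|q_1-q_1'\|\,\|\theta x-\theta x'\|\ge-\tfrac14\|x-x'\|^2.$$

The middle term of (2.2) equals $\|\rho z-\rho'z'\|^2-(\rho-\rho')^2\langle z,z'\rangle$, and $\langle z,z'\rangle\le1$. Therefore

$$\langle z-z',y-y'\rangle+\|\rho z-\rho'z'\|^2\le\tfrac14\|x-x'\|^2+\|y-y'\|^2. \tag{2.3}$$

Since $z-z'$ is orthogonal to $x-x'$, it follows that $T$ is pseudocontractive.

Inequality (2.3) also shows that $x+y\mapsto\|y\|T(x+y)$ is continuous. Hence $T$ is continuous off $X$. Finally, let $x_n\to x$, $y_n\to0$ and $z_n=T(x_n+y_n)$. From $\Phi_{x_n,y_n}(z_n)\le\Phi_{x_n,y_n}(gx_n)$ we obtain

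$$\operatorname{dist}((\theta x_n,z_n),E)^2\le\|y_n\|^2+4\|y_n\|\to0.$$

So $z_n\to gx$ by (2.1). $\square$

**Theorem 2.2.** *Let $H$ be infinite-dimensional.*

(i) *Every $f\in\mathcal C(\mathbb B)$ is a product $T_3T_2T_1$ of continuous pseudocontractive self-mappings of $\mathbb B$, where $T_1$ and $T_3$ are linear and independent of $f$.*

(ii) *Every Lipschitz self-mapping of $\mathbb B$ belongs to $\mathcal P_2(\mathbb B)$.*

(iii) *If $H$ is separable, there is a self-mapping of $\mathbb B$ which is Hölder continuous of every exponent less than $1$ and does not belong to $\mathcal P_2(\mathbb B)$.*

*Proof.* (i) Choose an orthogonal decomposition $H=X\oplus Y$ and linear isometries $S$ and $R$ of $H$ onto $X$ and $Y$, respectively. Let $T$ be the extension given by Lemma 2.1 of $RfP_{\mathbb B}S^*:X\to\mathbb B\cap Y$. The mappings $S$, $T$ and $R^*$ leave $\mathbb B$ invariant, and $f=R^*TS$ on $\mathbb B$.

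(ii) If $L\ge1$ is a Lipschitz constant of $f$, take $T_1=-f/L$ and $T_2x=P_{\mathbb B}(-Lx)$.

(iii) Let $\{e_i\}$ be an orthonormal basis, and let $\{(i_n,j_n)\}$ list each pair of positive integers infinitely often. Put

$$\lambda_n=4^{n^2},\qquad a_n=\frac{n!}{\lambda_n},\qquad f(x)=\sum_{n\ge1}a_n\sin\bigl(\lambda_n\langle x,e_{i_n}\rangle\bigr)e_{j_n}.$$

Since $\sum a_n<1$, the mapping $f$ takes its values in $\mathbb B$. It is Hölder continuous of every exponent $\nu\in(0,1)$, because $\sum a_n\lambda_n^\nu<\infty$. Moreover,

$$\sum_{k<n}a_k\lambda_k=o(a_n\lambda_n),\qquad \sum_{k>n}a_k=o(a_n). \tag{2.4}$$

Suppose that $f=T_2T_1\in\mathcal P_2(\mathbb B)$, and let $J$ be associated with $T_1$ by Lemma 1.2. For distinct $u,v\in\mathbb B$, put $h=v-u$ and consider the curves

$$\gamma(t)=J(u+th),\qquad \ell(t)=T_1\gamma(t)=2\gamma(t)-u-th,\qquad 0\le t\le1.$$

These curves are Lipschitz, so they are differentiable almost everywhere and are integrals of their derivatives. Since $T_2$ is pseudocontractive,

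$$\langle f\gamma(t)-f\gamma(s),\ell(t)-\ell(s)\rangle\le\|\ell(t)-\ell(s)\|^2. \tag{2.5}$$

Let $t_0\in(0,1)$ be a point at which $\gamma'(t_0)$ exists and is nonzero. Choose $i$ with $\alpha=\langle\gamma'(t_0),e_i\rangle\ne0$, and fix $j\ge1$ and $\varepsilon\in\{-1,1\}$. Let $n$ run through a subsequence along which $(i_n,j_n)=(i,j)$ and $\lambda_n\langle\gamma(t_0),e_i\rangle$ converges modulo $2\pi$ to some $\varphi$. Choose $\sigma<\tau$ with

$$\sin(\varphi+\alpha\tau)-\sin(\varphi+\alpha\sigma)=\varepsilon,$$

and put $s_n=t_0+\sigma/\lambda_n$ and $t_n=t_0+\tau/\lambda_n$. By (2.4), the terms of index different from $n$ contribute $o(a_n)$ to $f\gamma(t_n)-f\gamma(s_n)$. Hence, in norm,

$$\frac{f\gamma(t_n)-f\gamma(s_n)}{a_n}\to\varepsilon e_j,\qquad \lambda_n\bigl(\ell(t_n)-\ell(s_n)\bigr)\to(\tau-\sigma)\ell'(t_0). \tag{2.6}$$

Take $s=s_n$ and $t=t_n$ in (2.5), and multiply by $\lambda_n/a_n$. The right side is then $O(1/n!)$, so $\varepsilon\langle e_j,\ell'(t_0)\rangle\le0$. As $j$ and $\varepsilon$ are arbitrary, $\ell'(t_0)=0$. We have shown that

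$$\gamma'(t)\in\{0,h/2\}\quad\text{for almost every }t. \tag{2.7}$$

Consequently $Jv-Ju=c(u,v)(v-u)$ for a scalar $c(u,v)$. If $u$ and $v$ are linearly independent, then

$$c(0,v)v-c(0,u)u=c(u,v)(v-u)$$

gives $c(0,u)=c(0,v)$. Thus $Jv=J0+cv$ for a constant $c$. Since $J$ is injective, (2.7) forces $c=1/2$. Then $T_1J=2J-I$ is constant, and so is $fJ$. But now $\gamma'=h/2\ne0$, and this contradicts the first limit in (2.6). $\square$

In particular, the product in (1.2) may be any continuous self-mapping of $\mathbb B$ whose only fixed point is the origin.

**Corollary 2.3.** *Let $\dim H=\infty$, and let $f\in\mathcal C(\mathbb B)$ satisfy $F(f)=\{0\}$. Then $f=T_3T_2T_1$ for continuous pseudocontractive self-mappings of $\mathbb B$ satisfying (1.2).*

*Proof.* In the factorization $f=R^*TS$ above, all three factors fix $0$. Also $F(S)\cap F(T)\subset X\cap Y=\{0\}$. $\square$

**Theorem 2.4.** *Let $C$ be an infinite-dimensional closed convex subset of $H$. Assume that* (a) *$C$ is bounded and has nonempty interior, or* (b) *$C$ is compact, or* (c) *$C=H$. Then $\mathcal P_4(C)=\mathcal C(C)$.*

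*Proof.* We treat (a) and (b) together. After a translation and a dilation, and after replacing $H$ by the closed span of $C$, we claim that the following can be arranged:

- $0\in C\subset\mathbb B$;
- $D$ is a positive injective self-adjoint operator, with $\|D\|\le1$, which maps $C$ homeomorphically onto a closed set;
- for suitable $X,Y,S,R$ as in the proof of Theorem 2.2(i),

$$SD(C)\cup RD(C)\cup(-D(C))\subset C. \tag{2.8}$$

In case (a), arrange that $\varepsilon\mathbb B\subset C\subset\mathbb B$ and take $D=\varepsilon I$.

In case (b), choose a dense sequence $\{c_k\}_{k\ge1}$ in $C$, and take $\sum2^{-k}c_k\in C$ as the origin. Then $-c_k/(2^k-1)\in C$. So the linear space $\{v:\pm tv\in C\text{ for some }t>0\}$ contains every $c_k$. The Gram–Schmidt process gives an orthonormal basis $\{e_n\}$ and numbers $t_n>0$ with $\pm t_ne_n\in C$. Put

$$De_n=2^{-n}\min\{t_1,\dots,t_{2n}\}\,e_n,\qquad Se_n=e_{2n},\qquad Re_n=e_{2n-1}.$$

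Then (2.8) holds because $C$ is closed and convex, and $D|_C$ is a homeomorphism onto a closed set by compactness. This proves the claim.

Let $f\in\mathcal C(C)$ and $T_1=SD|_C$. The set $T_1(C)\subset X$ is closed and convex. Let $T_2$ be the extension given by Lemma 2.1 of

$$RDfT_1^{-1}P_{T_1(C)}:X\to C\cap Y,$$

and let $T_3x=P_C(-R^*x)$. These three mappings are continuous and pseudocontractive, and they leave $C$ invariant. By (2.8), $T_3T_2T_1=-Df$.

Let $T_4x$ be the unique minimizer of $\frac12\langle Dz,z\rangle+\langle x,z\rangle$ over $z\in C$. Then $T_4(-Dv)=v$ for $v\in C$. If $z=T_4x$ and $z'=T_4x'$, the optimality conditions give

$$\|D(z-z')\|^2\le\langle D(z-z'),z-z'\rangle\le-\langle x-x',z-z'\rangle\le2\|x-x'\|.$$

Hence $T_4$ is pseudocontractive and $DT_4$ is continuous. So $T_4$ is continuous, and $f=T_4T_3T_2T_1$.

In case (c), write $H=X\oplus Y_0\oplus Y_1$ orthogonally, where $X$ and $Y_0$ are the ranges of linear isometries $S$ and $R$ of $H$, and $Y_1$ has an orthonormal basis $\{e_n\}_{n\ge1}$. Put

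$$\psi_n(u)=\Bigl(n\bigl(\langle u,e_n\rangle-1\bigr)+\tfrac12\|R^*u\|^2\Bigr)_+,\qquad \psi=\tfrac12\sum_{n\ge1}\psi_n^2.$$

On any ball of radius $1/4$, all but finitely many $\psi_n$ vanish. Thus $\psi$ is convex and continuously differentiable, and $T_3=-\nabla\psi$ is a continuous pseudocontraction.

For $v\in H$, let $t=1+\|v\|$ and

$$s(v)=-\frac{Rv}{t}+\sum_{n\ge1}\Bigl((2-|t-n|)_+-\frac{\|v\|^2}{2nt^2}\Bigr)e_n.$$

The mapping $s:H\to Y_0\oplus Y_1$ is continuous and bounded. We have $\psi_n(s(v))=n(1-|t-n|)_+$, and these numbers have sum $t$. Therefore

$$R^*T_3s(v)=-tR^*s(v)=v.$$

Extend $sfS^*|_X$ to a continuous pseudocontraction $T_2$ by Lemma 2.1. Then $f=R^*T_3T_2S$. $\square$

We now turn to finite dimensions. Until the end of the proof of Theorem 2.8, let $C\subset\mathbb R^d$, $d\ge1$, be closed and convex with nonempty interior $\Omega$. With the topology of uniform convergence on compact sets, $\mathcal C(C)$ is a Baire space. We extend its members to $\mathbb R^d$ by composing with $P_C$.

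Suppose that $f\in\mathcal C(C)$, that $\Delta\subset C$ is compact, and that a continuous mapping $g:\Delta\to C$ is within $\varepsilon$ of $f$ on $\Delta$. Then $g$ extends to a member of $\mathcal C(C)$ within $\varepsilon$ of $f$. Indeed, take $P_C(f+e)$, where $e$ is a continuous extension of $g-f$ bounded by $\varepsilon$. So it suffices to describe perturbations on compact sets.

For a continuous mapping $g:\mathbb R^d\to\mathbb R^d$, let $U_g(x,r)$ be the component of $g^{-1}(B(gx,r))$ containing $x$. Its boundary is mapped into $\partial B(gx,r)$. When it is bounded, the number

$$\deg_g(x,r)=\deg(g,U_g(x,r),y)$$

does not depend on $y\in B(gx,r)$. We say that $g$ is *$r$-simple at $x$* if $U_g(x,4r)$ is bounded, $\deg_g(x,4r)=\pm1$, and

$$U_g(x,4r)\cap g^{-1}(B(gx,r))\subset U_g(x,2r). \tag{2.9}$$

The point of this notion is that it passes from a product to its outer factor.

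**Lemma 2.5.** *Let $f,a,b:\mathbb R^d\to\mathbb R^d$ be continuous, and let $f$ be $r$-simple at $x$.*

(i) *For every $x'\in U_f(x,r)$, we have $\deg_f(x',3r)=\deg_f(x,4r)$.*

(ii) *If $f=ab$ on the closure of $U_f(x,4r)$, then $U_a(bx,4r)=b(U_f(x,4r))$ and $a$ is $r$-simple at $bx$.*

*Proof.* (i) We have $U_f(x,2r)\subset U_f(x',3r)\subset U_f(x,4r)$. By (2.9), every preimage of $fx'$ in the last set lies in the first. The assertion follows by excision.

(ii) Put $U=U_f(x,4r)$ and $V=U_a(bx,4r)$. Then $b(U)\subset V$ and $b(\partial U)\cap V=\emptyset$. By Lemma 1.3, some bounded component $K$ of $\mathbb R^d\setminus b(\partial U)$ has $\deg(b,U,K)\ne0$. Every such component satisfies $K\subset b(U)\subset V$. Since $V$ is connected and misses $b(\partial U)$, it follows that $K=b(U)=V$. Thus

$$\pm1=\deg(b,U,V)\deg_a(bx,4r),$$

and $\deg_a(bx,4r)=\pm1$.

If $w\in V$ and $\|aw-fx\|<r$, write $w=bx'$ with $x'\in U$. By (2.9), $x'\in U_f(x,2r)$. Hence $w\in b(U_f(x,2r))\subset U_a(bx,2r)$. $\square$

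Fix nonempty compact sets $\Omega_1\subset\Omega_2\subset\cdots\subset\Omega$ such that every compact subset of $\Omega$ lies in one of them. By a *cube* we mean a nondegenerate closed cube in $\Omega$ with rational vertices.

**Lemma 2.6.** *There is a residual set $\mathcal R\subset\mathcal C(C)$ such that every $f\in\mathcal R$ has the following properties.*

(G1) *For each $n$ there is $r_n\in(0,1/n)$ such that $U_f(x,4r_n)\subset B(x,1/n)$ for all $x\in\Omega_n$. Moreover, if $d+1$ points of $\Omega_n$ have the same image and mutual distances at least $1/n$, then $f$ is $r_n$-simple at one of them.*

(G2) *Every cube $Q$ contains an open set $U$ such that $\deg(f,U,y)\ne0$ for some $y\notin f(\partial U)$. In particular, $f(Q)$ contains a cube.*

(G3) *If $Q$ and $Q'$ are cubes and $Q'\subset f(Q)$, then every point of $Q'$ has infinitely many preimages in $Q$.*

*Proof.* (G1) Fix $n$, and choose a convex polytope $\Pi\subset\Omega$ containing $\Omega_n$ in its interior. Consider the mappings $g\in\mathcal C(C)$ for which some triangulation of $\Pi$, of mesh less than $1/(2n)$, has these properties:

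- $g$ is affine and injective on each simplex;
- the images of any $d+1$ pairwise disjoint $(d-1)$-simplices have empty intersection.

Such mappings are dense. Indeed, interpolate on a fine triangulation and move the images of the vertices into general position in $\Omega$. Disjoint simplices have no common vertex, and $d+1$ hyperplanes in general position have no common point.

It therefore suffices to prove the assertion, for this $n$, on a neighbourhood of each such $g$. Let $\Sigma$ be the union of the $(d-1)$-simplices, and let $\nu$ be the number of $d$-simplices. Let $\mu>0$ be a lower bound for the singular values of the affine pieces of $g$.

Simplices containing points at distance at least $1/n$ are disjoint. Hence compactness gives $\delta>0$ with the following property: if $d+1$ points of $\Omega_n$ have mutual distances at least $1/n$, and their $g$-images are within $\delta$ of one another, then one of the points has distance greater than $\delta$ from $\Sigma$. Choose $r>0$ with

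$$r<\min\{1/n,\ \delta,\ \mu\delta/5\},\qquad 10\nu r/\mu<\min\{1/n,\ \operatorname{dist}(\Omega_n,\partial\Pi)\},$$

and let $\|f-g\|<r/4$ on $\Pi$.

For $x\in\Omega_n$, the set $\Pi\cap g^{-1}(B(fx,5r))$ is covered by $\nu$ sets of diameter at most $10r/\mu$. So every path in $\Pi\cap U_f(x,4r)$ has diameter at most $10\nu r/\mu$. A path in $U_f(x,4r)$ starting at $x$ therefore cannot reach $\partial\Pi$, and $U_f(x,4r)\subset B(x,1/n)$.

Now take $d+1$ points as in (G1). One of them, say $x$, has distance greater than $\delta$ from $\Sigma$. If $A$ is the linear part of $g$ near $x$, then

$$\|fz-fx-A(z-x)\|<r/2,\qquad z\in B(x,\delta).$$

Put $E_t=\{z:\|A(z-x)\|<t\}$. Then $\overline{E_{5r}}\subset B(x,\delta)$, and the last estimate gives

$$U_f(x,4r)\subset E_{5r},\qquad E_{5r}\cap f^{-1}(B(fx,r))\subset E_{3r/2}\subset U_f(x,2r).$$

By excision and homotopy, $\deg_f(x,4r)=\deg(f,E_{5r},fx)=\operatorname{sgn}\det A$. Thus $f$ is $r$-simple at $x$.

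(G2) For a fixed cube $Q$, the property is open by stability of the degree. It is dense, since it holds for all mappings that are affine and injective on some ball in $Q$.

(G3) Fix cubes $Q,Q'$ and an integer $m\ge1$. Let $\mathcal U$ be the interior of the set of those $f$ for which either $Q'\not\subset f(Q)$, or every point of $Q'$ has at least $m$ preimages in $Q$. We show that $\mathcal U$ is dense.

The condition $Q'\not\subset f(Q)$ is open, so suppose that $Q'\subset f(Q)$. Let $\varepsilon>0$ be so small that the closed $3\varepsilon$-neighbourhood of $Q'$ lies in $\Omega$, and let $\{y_j\}\subset Q'$ be a finite $\varepsilon$-net. For each $j$, choose $m$ closed balls in $Q\cap f^{-1}(B(y_j,\varepsilon))$, so that all the chosen balls are pairwise disjoint. On each of these $m$ balls, replace $f$ by an affine bijection onto $\overline{B(y_j,3\varepsilon)}$.

This yields $g\in\mathcal C(C)$ within $4\varepsilon$ of $f$. By stability of the degree, every mapping within $\varepsilon$ of $g$ on $Q$ takes each value of $\overline{B(y_j,\varepsilon)}$ in each of the $m$ corresponding balls. Hence $g\in\mathcal U$.

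Intersecting the countably many dense open sets obtained above completes the proof. $\square$

**Theorem 2.7.** *Let $f\in\mathcal R$, and let $O\subset\Omega$ be nonempty and open. Suppose that $f=ab$ on $O$, where $a,b:\mathbb R^d\to\mathbb R^d$ are continuous. Then either $b$ is injective on a nonempty open subset of $O$, or $a$ is injective on a nonempty open set contained in $b(O)$.*

*Proof.* Assume that $b$ is injective on no nonempty open subset of $O$. By (G1), the fibres of $f|_\Omega$ are totally disconnected, and hence so are those of $b|_O$. By (G2) and Lemma 1.3, we also have:

$(*)$ Every nonempty open subset of $O$ contains the closure of a bounded open set $U$ such that $\deg(b,U,w)\ne0$ for some $w\in b(U)\setminus b(\partial U)$.

We first show that, for each $m$, there are a point $w$ and bounded open sets $U_1,\dots,U_m$, with pairwise disjoint closures in $O$, such that every $\deg(b,U_i,w)$ is defined and nonzero. The case $m=1$ is $(*)$.

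Given such sets, let $W$ be a ball about $w$ missing every $b(\partial U_i)$. By assumption, two distinct points of $U_1\cap b^{-1}(W)$ have the same image $w_1$. The set $Z=U_1\cap b^{-1}(w_1)$ is compact and totally disconnected. It is therefore covered by two open sets $U',U''$, each meeting $Z$, with disjoint closures in $U_1$. By additivity, we may assume that $\deg(b,U',w_1)\ne0$.

Choose a ball $W'\subset W$ about $w_1$ missing $b(\partial U')$. Applying $(*)$ to $U''\cap b^{-1}(W')$ gives a set $U'''$ and a point $w_2\in W'$. Then $U',U''',U_2,\dots,U_m$ all have nonzero degree at $w_2$. This completes the induction.

Now take $m=d+1$, and let $W$ be a ball about the resulting point missing every $b(\partial U_i)$. Each $w\in W$ has a $b$-preimage in each $U_i$, and these $d+1$ points have the same $f$-image. For all large $n$, the sets $\overline{U_i}$ lie in $\Omega_n$ and have distance greater than $1/n$ from one another and from $\mathbb R^d\setminus O$. By (G1) and Lemma 2.5(ii), $a$ is then $r_n$-simple at every point of $W$. Since $b$ is uniformly continuous on bounded sets, the same two results give

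$$\omega_n:=\sup_{w\in W}\operatorname{diam}U_a(w,4r_n)\to0.$$

By Lemma 2.5(i), applied to $a$, the function $\deg_a(\cdot,3r_n)$ is locally constant on $W$. As $W$ is connected, it has a single value $\varepsilon_n\in\{-1,1\}$.

Fix $w_0\in W$, and choose $k$ so large that $V=U_a(w_0,3r_k)\subset W$. We claim that $a$ is injective on $V$. Let $y\in a(V)$, and take $n$ so large that $B(y,3r_n)\subset B(aw_0,3r_k)$. The sets

$$U_a(w,3r_n),\qquad w\in V\cap a^{-1}(y),$$

lie in $V$. Being components of the same open set, they are equal or disjoint. They cover the compact set $V\cap a^{-1}(y)$, so their number $p_n$ is finite. Additivity gives

$$\varepsilon_k=\deg(a,V,y)=p_n\varepsilon_n.$$

Hence $p_n=1$, and $V\cap a^{-1}(y)$ has diameter at most $\omega_n$. Letting $n\to\infty$ proves the claim. Finally, $V\subset W\subset b(O)$. $\square$

**Theorem 2.8.** *No $f\in\mathcal R$ agrees with a member of $\mathcal P(C)$ on a nonempty open subset of $\Omega$. In particular, $\mathcal P(C)$ is meagre in $\mathcal C(C)$. The same holds if Lipschitz self-mappings and continuous injective self-mappings of $C$ are also admitted as factors.*

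*Proof.* Every admitted factor $T$ has the following property:

$(**)$ If $\Delta\subset C$ is compact, then $\Delta\cap T^{-1}(w)$ is finite for almost every $w$.

This is clear for injective factors, and it is Lemma 1.4 for Lipschitz ones. For a pseudocontractive factor we use Minty's parametrization [14]. Put $M=2I-T$. By (1.1),

$$\langle Mx-My,x-y\rangle\ge\|x-y\|^2,\qquad \|Mx-My\|\ge\|Tx-Ty\|.$$

Thus $M$ is injective and $TM^{-1}$ is nonexpansive on the compact set $M(\Delta)$. Lemma 1.4 gives $(**)$.

Suppose that $f=T_N\cdots T_1$ on a nonempty open set $O\subset\Omega$. Let $k\in\{0,\dots,N\}$ be the largest index for which $h=T_k\cdots T_1$ is injective on a nonempty open subset of $O$, an empty product being the identity. Replace $O$ by that subset. By (G2) and (G3), $f$ is injective on no cube, so $k<N$.

Put $b=T_{k+1}h$ and $a=T_N\cdots T_{k+2}$. By the choice of $k$ and Theorem 2.7, $a$ is injective on a nonempty open set $V\subset b(O)$. Choose a cube $Q\subset O\cap b^{-1}(V)$ and, by (G2), a cube $Q'\subset f(Q)$. The open set

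$$V'=V\cap a^{-1}(\operatorname{int}Q')$$

is nonempty.

Let $w\in V'$. By (G3), infinitely many $x\in Q$ satisfy $fx=aw$. Since $a$ is injective on $V$, they all satisfy $bx=w$. As $h$ is injective on $Q$, the set $h(Q)\cap T_{k+1}^{-1}(w)$ is infinite for every $w\in V'$. This contradicts $(**)$. $\square$

**Corollary 2.9.** *Let $C$ be a closed convex subset of a real Hilbert space $H$ with more than one point. Assume that $C$ is compact, or bounded with nonempty interior, or equal to $H$. Then every continuous self-mapping of $C$ is a finite product of continuous pseudocontractive self-mappings if and only if $C$ is infinite-dimensional.*

*Proof.* If $\dim C=\infty$, use Theorem 2.4. Otherwise, apply Theorem 2.8 in the affine hull of $C$. $\square$

We have not determined whether three factors always suffice in Theorem 2.4, or whether that theorem holds for every infinite-dimensional bounded closed convex set.

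### 2.1. Example

The following example shows that some hypothesis on $C$ is needed in Theorem 2.4. Let

$$Q=\{v\in\ell^2:|v_n|\le2^{-n}\text{ for all }n\ge1\},\qquad C=[0,\infty)\times Q\subset\mathbb R\oplus\ell^2.$$

Let $T\in\mathcal C(C)$ be pseudocontractive, with first coordinate $\tau(t,v)$. Applying (1.1) to $(t,v)$ and $(0,0)$ gives

$$\bigl(\tau(t,v)-\tau(0,0)\bigr)t\le t^2+3.$$

Since $\tau$ is bounded on the compact set $[0,1]\times Q$, there is a constant $c$ such that $\tau(t,v)\le t+c$ on $C$. A bound of this form is preserved under composition. Hence the linear mapping $(t,v)\mapsto(2t,v)$ does not belong to $\mathcal P(C)$, although $C$ is infinite-dimensional.
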